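# The exact error of the normal approximation for intrinsic sample means on manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine the quadratic Wasserstein distance between the law of the scaled intrinsic sample mean and its normal approximation. Whenever this distance is of larger order than $n^{-1/2}$, it is asymptotically equal to an explicit functional of the population Fréchet function. A necessary and sufficient condition follows for each rate of convergence up to $n^{-1/2}$. The manifold is complete, the support is any bounded set, and nothing is assumed about densities or the cut locus.

## Contents

1. Introduction
2. The Fréchet function near the intrinsic mean
3. Linearization of the sample Fréchet function
4. Asymptotic distribution of the intrinsic sample mean
5. Examples

## 1. Introduction

Directions, rotations and shapes of landmark configurations are points of Riemannian manifolds. The standard confidence regions and two-sample tests for such data rest on a normal approximation. Let $\mu_n$ be the coordinate vector of the intrinsic sample mean, in a chart centred at the intrinsic mean $\mu_I$ of the population $Q$. Bhattacharya and Patrangenaru [4] proved that

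$$\sqrt n\,\mu_n\xrightarrow{\mathcal L}N(0,\Lambda^{-1}\Sigma\Lambda^{-1})\tag{1.1}$$

when $Q$ is supported in a small ball. Here $\Lambda$ is the Hessian of the Fréchet function, $\Sigma$ is the covariance of the gradient of the squared distance, and both are nonsingular. Using a uniqueness theorem of Kendall [11], Bhattacharya and Bhattacharya ([2], Theorem 4.2) doubled the admissible radius.

The support condition has since been replaced by conditions near the cut locus (see Bhattacharya and Lin [3], Eltzner et al. [6], Hotz, Le and Wood [9] and Pal [16]). Non-Gaussian, or *smeary*, limits were found by Hotz and Huckemann [8] and Eltzner and Huckemann [7]. The work closest to ours is that of Nakabayashi [15]. For a locally $C^{1,\alpha}$ Fréchet function, it shows that the gradient at the sample mean is asymptotically normal, and it obtains limit laws by inverting the gradient. None of these theorems measures the error in (1.1). Upper bounds are known for smooth M-estimators (e.g., Bachoc and Fathi [1]) and for regression quantiles (Portnoy [19]).

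Our aim is to find the error itself. Let $f$ be the Fréchet function in coordinates, let $G\sim N(0,\Sigma)$, and let $T_n(w)$ minimize $v\mapsto nf(v/\sqrt n)-w\cdot v$. Measure lengths in the norm $(v'\Lambda v)^{1/2}$ and put

$$D_n^2=E|T_n(G)-\Lambda^{-1}G|^2 .$$

The main result, Theorem 4.3, gives for every $\kappa>0$

$$\big|W_2(\sqrt n\,\mu_n,\Lambda^{-1}G)-D_n\big|\le\kappa D_n+C_\kappa n^{-1/2}.\tag{1.2}$$

It requires bounded support, a unique mean, nonsingular $\Sigma$, and growth of $f$ at least like some power of the distance from its minimizer. The function $f$ need not be differentiable near $0$ or have a Hessian at $0$. Theorem 4.4 then characterizes the rates, without the growth condition. For instance, for $0<\alpha\le1$ the error is $O(n^{-\alpha/2})$ *if and only if* the root mean square of $\nabla f(\theta)-\Lambda\theta$ over $|\theta|\le r$ is $O(r^{1+\alpha})$. Criteria of this kind for sums go back to Ibragimov [10]. We know of no earlier counterpart of either theorem for Fréchet means.

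Linearizing at the population mean is too crude for (1.2). With mass near the cut locus the remainder can be of order $n^{-1/4}$, as for a sample median. In Section 3 we linearize instead at the root of a smoothed estimating equation. We show that this root is within $O(n^{-1/2})$ of a Gaussian vector, however irregular $f$ is, by counting approximate roots with signs. Root-counting formulas of Kac–Rice type were applied to smooth estimators by Skovgaard [20]. We also use Fourier expansions as in Bhattacharya and Ranga Rao [5], and a comparison of transport distances with dual Sobolev norms due to Peyre [17] and Ledoux [13].

Two remarks delimit the results. First, bounded support covers the setting of [2] and all distributions on compact manifolds, but we do not treat unbounded data. Secondly, the constants depend on $Q$ and on the manifold, and the effect of estimating $\Lambda$ and $\Sigma$ is not studied.

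## 2. The Fréchet function near the intrinsic mean

### 2.1. Assumptions

Let $M$ be a complete connected Riemannian manifold of dimension $d$, with geodesic distance $d_g$. Let $X_1,X_2,\dots$ be i.i.d. with law $Q$, and put

$$F(p)=E\,d_g^2(X_1,p),\qquad F_n(p)=\frac1n\sum_{i=1}^n d_g^2(X_i,p).$$

Means are taken over a closed set $M_0\subset M$, such as $M$ itself or, as in [2], a closed ball. Throughout we assume:

(A1) $Q$ has bounded support.

(A2) $F$ has a unique minimizer $\mu_I$ on $M_0$, and it is an interior point of $M_0$.

Let $\mu_{nI}$ be any measurable minimizer of $F_n$ on $M_0$. Take a smooth chart $\phi$ near $\mu_I$ with $\phi(\mu_I)=0$, extended to a bounded measurable map on $M$. Write

$$\mu_n=\phi(\mu_{nI}),\qquad h(x,\theta)=d_g^2(x,\phi^{-1}\theta)-d_g^2(x,\mu_I),\qquad f(\theta)=Eh(X_1,\theta).$$

The gradient $\nabla h(X_1,0)$ in $\theta$ exists almost surely. This is known (Le and Barden [12], Lytchak and Huckemann [14]) and also follows from (2.1) below. We assume throughout:

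(A3) $\Sigma=\operatorname{Cov}\nabla h(X_1,0)$ is nonsingular.

Where indicated, we also assume:

(A4) $f(\theta)\ge c|\theta|^q$ near $0$, for some $c>0$ and $q\ge2$.

Let $\Lambda$ be **any** symmetric positive definite matrix, and put $|v|_\Lambda=(v'\Lambda v)^{1/2}$. Fix $\rho>0$ so small that $\phi^{-1}$ is defined on $\{|\theta|_\Lambda\le3\rho\}$ and maps it into $M_0$. For random vectors $U,V$, let $W_j(U,V)$ be the infimum of $(E|U-V|_\Lambda^j)^{1/j}$ over all couplings of their laws.

**Definition 2.1.** Let $G\sim N(0,\Sigma)$. Let $T_n(w)$ be a minimizer of $nf(v/\sqrt n)-w\cdot v$ over $\mathbb B=\{|v|_\Lambda\le\rho\sqrt n\}$; it is unique for almost every $w$ (Section 4.1). The *normal approximation error* and the *Gaussian displacement* are

$$\mathcal E_n=W_2(\sqrt n\,\mu_n,\Lambda^{-1}G),\qquad D_n=\big(E|T_n(G)-\Lambda^{-1}G|_\Lambda^2\big)^{1/2}.$$

Replacing $\phi$ by $\Lambda^{1/2}\phi$ and $\Lambda$ by the identity changes neither quantity. We therefore take $\Lambda=I$ in all proofs up to Section 5.

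We write $\varepsilon=n^{-1/2}$ and $R=\log n$, and take $n$ large. The density and the law of $G$ are both denoted by $\gamma$. Balls $B(u,t)$ are closed. The positive constants $c,C$ do not depend on $n$ or on variable points and radii.

### 2.2. Semiconcavity

A function $g$ is *$L$-semiconcave* if $g-L|\cdot|^2/2$ is concave. Its set of supergradients at $v$ is denoted by $\partial g(v)$, and equals $\{0\}$ at a local minimum. Let $\operatorname{osc}(g;u,t)$ be the diameter of $\bigcup_{v\in B(u,t)}\partial g(v)$. For convex functions the same notation refers to subgradients.

The functions $h(x,\cdot)$, $x\in\operatorname{supp}Q$, are uniformly Lipschitz and uniformly semiconcave on $B(0,3\rho)$. We recall the standard reason for the latter. If $z$ lies a fraction $t$ of the way along a minimizing geodesic from $p$ to $x$, then

$$d_g^2(\cdot,x)\le d_g^2(\cdot,z)/t+d_g^2(z,x)/(1-t),$$

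with equality at $p$. For a small fixed $t$, the right side is smooth near $p$, with uniformly bounded second derivatives.

Multiply $h$ by a smooth cutoff in $\theta$ with values in $[0,1]$, equal to $1$ on $B(0,\rho)$ and to $0$ outside $B(0,2\rho)$. Keep the names $h$ and $f$. Then $h(x,\cdot)$ is $L$-Lipschitz and $L$-semiconcave on all of $\mathbb R^d$ for some $L\ge1$, and $f\ge0=f(0)$.

Second differences are used in [15] in much the same way as in part (a) of the next lemma.

**Lemma 2.1.** *Let $g$ be $L'$-semiconcave on $\mathbb R^d$, with $L'\ge0$, and let $t>0$.*

(a) *With $s=2\sqrt d\,t$ and the standard basis $e_1,\dots,e_d$,*

$$\operatorname{osc}(g;u,t)\le10d^2L't+\frac2t\sum_{j=1}^d\{2g(u)-g(u+se_j)-g(u-se_j)\}.$$

(b) *If $p\in\partial g(v)$, there is a ball of radius $t/2$ inside $B(v,2t)$ on which all supergradients have norm at least $|p|/3-2L't$.*

*Proof.* (a) Subtract from the convex function $L'|\cdot|^2/2-g$ a supporting affine function at $u$. The result is nonnegative. At the points $u\pm se_j$ it is at most

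$$J=dL's^2+\sum_j\{2g(u)-g(u+se_j)-g(u-se_j)\}.$$

The convex hull of these points contains $B(u,2t)$, so its subgradients on $B(u,t)$ have norm at most $J/t$. Hence $\operatorname{osc}(g;u,t)\le2J/t+2L't$.

(b) Suppose $p\ne0$. For $x\in B(tp/|p|,t/2)$ and $p'\in\partial g(v-x)$,

$$p'\cdot x\ge p\cdot x-L'|x|^2\ge(|p|/3-2L't)|x|.\qquad\square$$

We now rescale. Put $\hat u=\sqrt n\,\mu_n$, $h_i(u)=h(X_i,\varepsilon u)$, and

$$Z=\sum_{i=1}^nh_i,\qquad\Phi=EZ,\qquad N=Z-\Phi,\qquad b(u)=\Phi(u)-\tfrac12|u|^2.$$

Each $h_i$ is $L\varepsilon$-Lipschitz and $L\varepsilon^2$-semiconcave, and $\Phi$ and $b$ are $L$-semiconcave. Let $O_i(u,t)=\operatorname{osc}(h_i;u,t)$, so that $O_i\le2L\varepsilon$. Taking expectations in Lemma 2.1(a), and using $\Phi\ge0=\Phi(0)$, gives

$$nEO_1(0,t)\le Ct,\qquad nEO_1(u,t)\le Ct+C\operatorname{osc}(\Phi;u,2\sqrt d\,t).\tag{2.1}$$

Likewise $\operatorname{osc}(\Phi;0,t)\le Ct$. Thus $E\nabla h_i(0)=0$, and for some constant $K\ge1$,

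$$|p|\le K|v|\quad\text{for all }p\in\partial b(v).\tag{2.2}$$

Fix $K_1\ge2K$ so large that

$$|u-v|\le K|v|/K_1\quad\Longrightarrow\quad\gamma(u)\le C\gamma(v)^{1-1/(10q)},\tag{2.3}$$

where we set $q=2$ if (A4) is not assumed. Define

$$\ell_0(u)=\sup\{|p|/K_1-|u-v|:\ v\in\mathbb R^d,\ p\in\partial b(v)\}.$$

This function is 1-Lipschitz, $0\le\ell_0(u)\le|u|/2$, and the supremum is attained. Mollifying at radius $\varepsilon$ and adding $2\varepsilon$ gives a smooth 1-Lipschitz function $\ell$ with $\varepsilon+\ell_0\le\ell\le3\varepsilon+\ell_0$. Supergradients of $b$ at $v$ have norm at most $K_1\ell(v)$, so (2.1) yields

$$nEO_1(u,t)\le C\{t+\ell(u)\}.\tag{2.4}$$

## 3. Linearization of the sample Fréchet function

This section uses only (A1)–(A3). We apply Bernstein's inequality in the following form. If $\xi_i$ are independent vectors with $|\xi_i|\le B$ and $\sum E|\xi_i|\le V$, then

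$$P\Big(\Big|\sum(\xi_i-E\xi_i)\Big|>x\Big)\le C\exp\Big(-\frac{cx^2}{B(V+x)}\Big).\tag{3.1}$$

### 3.1. A smoothed estimating equation

Let $\varrho$ be a smooth probability density supported in $B(0,1)$. Define

$$y_i(u)=\int\nabla h_i(u+\ell(u)z)\varrho(z)\,dz,\qquad Y=\sum_{i=1}^n(y_i-Ey_i),\qquad H(u)=u+Y(u).$$

For $I\subset\{1,\dots,n\}$, let $Y_I$ and $N_I$ be the corresponding centred sums over $I$. The $y_i$ are smooth, with derivatives locally bounded by nonrandom constants, and $|y_i|\le L\varepsilon$.

The $u$-gradient of the kernel $\ell(u)^{-d}\varrho((v-u)/\ell(u))$ has integral zero in $v$ and $L^1$ norm at most $C/\ell(u)$. Hence

$$|\nabla y_i(u)|\le CO_i(u,\ell(u))/\ell(u)\le C,\qquad nE|\nabla y_1(u)|\le C.\tag{3.2}$$

Moreover,

$$nE\operatorname{diam}y_1(B(u,t))\le Ct\quad\text{for all }t>0.\tag{3.3}$$

Indeed, for $t\ge\ell(u)/2$ the diameter is at most $O_1(u,4t)$. For $t<\ell(u)/2$ it is at most $CtO_1(u,2\ell(u))/\ell(u)$, by (3.2). In both cases (2.4) applies.

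Since $|Y|\le2L/\varepsilon$, Brouwer's theorem gives a zero of $H$. Let $\zeta$ be a measurable choice of one, so that $Y(\zeta)=-\zeta$. The remainder in the linearization of $N$ at $\zeta$ is

$$\Xi(v)=N(v)-N(\zeta)+\zeta\cdot(v-\zeta).$$

Fix an even Schwartz probability density $\eta$ with $\eta(0)>0$ whose Fourier transform $\hat\eta$ is supported in $B(0,t_0)$. The small constant $t_0$ is chosen in the next proof. Put $\eta_\varepsilon=\varepsilon^{-d}\eta(\cdot/\varepsilon)$. We also use the probability density $\varpi(u)=c(1+|u|)^{-d-6}$ and its rescaling $\varpi_\varepsilon$.

**Lemma 3.1.** *Let $|u|\le R$.*

(a) *If $|I|\ge n/4$ and $r\ge\varepsilon$, then $\sup_yP(|Y_I(u)-y|\le r)\le Cr^d$.*

(b) *If $|I|\ge n-d$ and $|y-u|\le2dL\varepsilon$, then*

$$|E\eta_\varepsilon(y+Y_I(u))-\gamma(u)|\le C\varepsilon(1+|u|)^C\gamma(u)+C\varepsilon^5\varpi(u).$$

*Proof.* Put $\varepsilon_u=\varepsilon(1+|u|)$. By (2.1),

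$$E|y_1(u)/\varepsilon-\nabla h(X_1,0)|\le EO_1(0,|u|+\ell(u))/\varepsilon\le C\varepsilon_u.$$

So $(y_1(u)-Ey_1(u))/\varepsilon$ is bounded by $2L$ and has covariance $\Sigma+O(\varepsilon_u)$. Let $\chi$ be its characteristic function. For small $t_0$ we have $|\chi(t)|\le e^{-c|t|^2}$ on $B(0,t_0)$. Also

$$E\eta_\varepsilon(y+Y_I(u))=(2\pi)^{-d}\int e^{it\cdot y}\chi(\varepsilon t)^{|I|}\hat\eta(\varepsilon t)\,dt.$$

This is bounded when $|I|\ge n/4$. Since $\eta$ is positive near $0$, covering by balls of radius $c\varepsilon$ proves (a).

For (b), Taylor's formula on $|t|\le t_0/\varepsilon$ gives $|I|\log\chi(\varepsilon t)=-t'\Sigma t/2+A(t)$, where $|A(t)|\le t'\Sigma t/4$ if $t_0$ is small. Up to $O(\varepsilon^6|t|^8)$, the function $A$ is a polynomial of degree at most $7$ with coefficients $O(\varepsilon_u)$. Expanding $e^A$ and $\hat\eta$ through fifth order gives

$$\chi(\varepsilon t)^{|I|}\hat\eta(\varepsilon t)=e^{-t'\Sigma t/2}\{1+A_1(t)\}+O\big(\varepsilon_u^6(1+|t|)^Ce^{-t'\Sigma t/4}\big),$$

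where $A_1$ is a polynomial of bounded degree with coefficients $O(\varepsilon_u)$. This also holds for $|t|>t_0/\varepsilon$, where the left side vanishes. Fourier inversion gives $\gamma(y)\{1+O(\varepsilon_u(1+|y|)^C)\}+O(\varepsilon_u^6)$. Finally, $\gamma(y)=\gamma(u)\{1+O(\varepsilon_u)\}$ and $\varepsilon_u^6\le C\varepsilon^5\varpi(u)$. $\square$

### 3.2. Bounds on the remainder

**Proposition 3.2.** *Let $0<\kappa\le1$. There is a random variable $\sigma\ge\varepsilon$, with $E(\sigma/\varepsilon)^j\le C_{\kappa,j}$ for every $j\ge1$, for which the following holds almost surely. For all $v\in\mathbb R^d$, with $t=\max(|v-\zeta|,\sigma)$,*

$$|Y(v)-Y(\zeta)|\le t/2,\qquad|\nabla H(v)|\le Ct/\varepsilon,\qquad|\Xi(v)|\le\kappa\{t^2+\ell(\zeta)^2\}.\tag{3.4}$$

*Proof.* Constants in this proof may depend on $\kappa$. Put $\kappa_1=\kappa/100$. For $u\in\mathbb R^d$ and $s\ge\varepsilon$, write $\bar s=s+\ell(u)$. Let $\Gamma_I(u,s)$ be the largest of

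$$\frac{\sum_{i\in I}O_i(u,2\bar s)}{A\bar s},\qquad\frac{\operatorname{diam}Y_I(B(u,s))}{\kappa_1s},\qquad\sup_{v\in B(u,s)}\frac{|N_I(v)-N_I(u)-Y_I(u)\cdot(v-u)|}{\kappa_1s\bar s}.$$

By (2.4), we can choose the constant $A$ so that the first ratio has mean at most $1/6$. The quantity $\Gamma_I$ is subadditive over disjoint index sets. We omit $I$ for the full sample.

*Step 1: a fixed ball.* We claim that

$$P(\Gamma_I(u,s)>x)\le Ce^{-cxs/\varepsilon}\qquad(x\ge1/3).\tag{3.5}$$

For the first ratio this follows from (3.1). For the other two, consider on $B(u,s)$ either of the families

$$\xi_i(v)=y_i(v)-y_i(u),\qquad\xi_i(v)=\{h_i(v)-h_i(u)-y_i(u)\cdot(v-u)\}/\bar s.$$

These functions vanish at $u$ and are bounded by $2L\varepsilon$. The expected diameters of their ranges over a ball of radius $r$ sum to at most $Cr$. For the first family this is (3.3). For the second it follows from (2.4), since $\xi_i$ has Lipschitz constant at most $O_i(u,2\bar s)/\bar s$.

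Cover $B(u,s)$ by at most $C\lambda^{-d}$ balls $B(v_j,\lambda s)$ with centres in $B(u,s)$. Let $o_{ij}$ be the diameter of the range of $\xi_i$ on the $j$th ball. On that ball,

$$\Big|\sum_{i\in I}(\xi_i-E\xi_i)(v)\Big|\le\Big|\sum_{i\in I}(\xi_i-E\xi_i)(v_j)\Big|+\Big|\sum_{i\in I}(o_{ij}-Eo_{ij})\Big|+C\lambda s.$$

Fix $\lambda$ so that the last term is at most $\kappa_1s/12$. By (3.1), each other term exceeds $x\kappa_1s/8$ with probability at most $Ce^{-cxs/\varepsilon}$. This proves (3.5).

*Step 2: a ball containing $\zeta$.* Split the sample into three blocks, each of size at least $n/4$. Suppose that $\zeta\in B(u,s)$ and $2^j<\Gamma(u,s)\le2^{j+1}$, where $j\ge0$. Then

$$|u+Y(u)|=|H(u)-H(\zeta)|\le r:=2^{j+1}s.$$

Some block $I$ has $\Gamma_I(u,s)>2^j/3$, and some block $I'$, possibly the same, has $|Y_{I'}(u)|\ge(|u|-r)/3$. By (3.5) and the Hoeffding and Cauchy–Schwarz inequalities, these two events occur together with probability at most

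$$C\exp\{-cr/\varepsilon-c(|u|-r)_+^2\}.$$

If $|u|>R$, this is at most $C\varepsilon^d\varpi(u)e^{-cr/\varepsilon}$, with a smaller $c$. If $|u|\le R$, choose a block different from $I$ and $I'$ and condition on the observations outside it. By Lemma 3.1(a), the requirement $|u+Y(u)|\le r$ contributes a further factor $Cr^d$, and the same bound results. Summing over $j$ gives

$$P(\zeta\in B(u,s),\ \Gamma(u,s)>1)\le C\varepsilon^d\varpi(u)e^{-cs/\varepsilon}.\tag{3.6}$$

*Step 3: the choice of $\sigma$.* For $s\in\{\varepsilon,2\varepsilon,4\varepsilon,\dots\}$, let $u_s$ be a point of $(s/\sqrt d)\mathbb Z^d$ nearest to $\zeta$, so that $|u_s-\zeta|\le s/2$. Summing (3.6) over this lattice gives $P(\Gamma(u_s,s)>1)\le Ce^{-cs/\varepsilon}$. Let $\sigma$ be the largest $s$ with $\Gamma(u_s,s)>1$, or $\varepsilon$ if there is none. It is almost surely finite and has the stated moments.

Given $v$, take the dyadic $s$ in $[2t,4t)$. Then $\Gamma(u_s,s)\le1$ and $v,\zeta\in B(u_s,s)$. The second ratio gives $|Y(v)-Y(\zeta)|\le4\kappa_1t$. The first ratio and (3.2) give $|\nabla H(v)|\le C+C\bar s/\ell(v)\le Ct/\varepsilon$, because $\bar s\le2s+\ell(v)$. The last two ratios give

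$$|\Xi(v)|\le3\kappa_1s\bar s\le12\kappa_1t\{6t+\ell(\zeta)\}\le\kappa\{t^2+\ell(\zeta)^2\}.\qquad\square$$

At larger distances from $\zeta$ an elementary estimate is better. Put $S_n=\sum_i\nabla h_i(0)$.

**Lemma 3.3.** *Outside an event of probability $O(n^{-j})$ for every $j$, the point $\hat u$ minimizes $Z$ over $\mathbb B$, $|S_n|\le R/2$, $|\zeta|\le R$, and for all $v\in\mathbb B$,*

$$|N(v)-S_n\cdot v|\le2R\varepsilon^{1/2}(1+|v|)^{3/2},\qquad|\Xi(v)|\le CR^3\varepsilon^{1/2}(1+|v|)^{3/2}.\tag{3.7}$$

*Proof.* By (A1) and $F_n(\mu_{nI})\le F_n(\mu_I)$, all sample means lie in a fixed compact subset of $M_0$. There the squared distances are uniformly bounded and uniformly Lipschitz. Hoeffding's inequality on a finite net, together with (A2), shows that $\mu_{nI}$ lies in the coordinate ball of radius $\rho$ except with probability $Ce^{-cn}$. This gives the first assertion. The second is Hoeffding's inequality.

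For fixed $v$, (2.1) and (3.1) show that

$$|N(v)-S_n\cdot v|\le R\varepsilon^{1/2}(1+|v|)^{3/2},\qquad|Y(v)-S_n|\le R\varepsilon^{1/2}(1+|v|)^{1/2},$$

except with probability $Ce^{-cR^2}$. Both left sides are $Cn$-Lipschitz. A net of mesh $n^{-2}$ makes the bounds uniform on $|v|\le(2L+\rho)/\varepsilon$, at the cost of a factor $2$. Now $\zeta=-Y(\zeta)$ gives $|\zeta|\le R$. Substitution in the definition of $\Xi$ completes the proof. $\square$

### 3.3. Distribution of the root

**Proposition 3.4.** $W_5(\zeta,G)\le C\varepsilon$.

*Proof.* *Step 1: a signed count of roots.* Define the random signed measure

$$\nu(du)=\eta_\varepsilon(H(u))\det\nabla H(u)\,du.$$

The map $H$ is a bounded perturbation of the identity, so it has degree one. Its derivative is bounded, so the degree formula gives $\nu(\mathbb R^d)=1$.

Apply Proposition 3.2 with $\kappa=1$. It gives $|H(v)|\ge|v-\zeta|/2$ whenever $|v-\zeta|\ge\sigma$. With the bound on $\nabla H$ and the rapid decay of $\eta$, this yields

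$$|\nu|(dv)\le C(\sigma/\varepsilon)^{2d+6}\varpi_\varepsilon(v-\zeta)\,dv.\tag{3.8}$$

*Step 2: the mean of $\nu$.* Write $H=\sum_iH_i$, where $H_i(u)=u/n+y_i(u)-Ey_i(u)$. By (3.2),

$$E\nabla H_i=I/n,\qquad|\nabla H_i|\le C,\qquad E|\nabla H_i|\le C/n,\qquad|H_i(u)|\le C\varepsilon(1+|u|).$$

By multilinearity, $\det\nabla H=\sum_\iota J_\iota$. Here $\iota=(i_1,\dots,i_d)$, and $J_\iota$ is the Jacobian determinant of $(H^1_{i_1},\dots,H^d_{i_d})$, superscripts denoting coordinates. There are at most $Cn^j$ tuples with $j$ distinct entries, and each has $E|J_\iota|\le Cn^{-j}$. Hence $\sum_\iota E|J_\iota|\le C$.

The tuples without repetition contribute $1+O(1/n)$ to $E\det\nabla H$. For any other tuple, choose a position $a$ whose index is repeated. Rows of the cofactor matrix of a Jacobian matrix are divergence free, so

$$J_\iota=\operatorname{div}(H^a_{i_a}V_\iota),\qquad|V_\iota|\le C\prod_{a'\ne a}|\nabla H_{i_{a'}}|,$$

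where $V_\iota$ is the $a$th cofactor row. All $j$ distinct indices still occur in this product. Therefore $E|H^a_{i_a}V_\iota|\le C\varepsilon(1+|u|)n^{-j}$. Summing, we obtain a smooth vector field $\beta$ with

$$E\det\nabla H=1+O(1/n)+\operatorname{div}\beta,\qquad|\beta(u)|\le C\varepsilon(1+|u|),\qquad|\operatorname{div}\beta|\le C.$$

The density of $E\nu$ is $\sum_\iota E[J_\iota\eta_\varepsilon(H)]$. For $|u|\le R$, condition each term on $X_{i_1},\dots,X_{i_d}$ and apply Lemma 3.1(b). Since $\sum_\iota E|J_\iota|\le C$, the density equals $\gamma E\det\nabla H$ up to an error of the size given in that lemma. It can thus be written as

$$\gamma+\operatorname{div}(\gamma\beta)+r,\qquad|r(u)|\le C\varepsilon(1+|u|)^C\gamma(u)+C\varepsilon^5\varpi(u).\tag{3.9}$$

This representation also holds for $|u|>R$. There we have $|\det\nabla H|\le Cn^d$ and $P(|Y(u)|>|u|/2)\le Ce^{-c|u|^2}$. With the decay of $\eta$, these make the density $O(\varepsilon^5\varpi(u))$, and $\gamma+\operatorname{div}(\gamma\beta)$ obeys the same bound.

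*Step 3: test functions.* Let $g$ be bounded and Lipschitz. For a measure $P$, write $\|\nabla g\|_P$ for the norm in $L^{5/4}(P)$. The Gaussian Poincaré inequality (Pisier [18]) states that

$$\|g-Eg(G)\|_{L^{5/4}(\gamma)}\le C\|\nabla g\|_\gamma.$$

Let $U,U'$ have density $\varpi$ and be independent of each other and of the sample. The density of $(1-t)U+tU'$ at $z$ is at most $C\varpi(z)$, uniformly in $t\in[0,1]$. Indeed it is bounded, and for $|z|\ge1$ one of the two summands must have norm at least $|z|/2$. Integrating along the segment and using Hölder's inequality gives

$$E|g(U)-Eg(U')|\le(E|U-U'|^5)^{1/5}\,C\|\nabla g\|_\varpi\le C\|\nabla g\|_\varpi.\tag{3.10}$$

Since $\gamma\le C\varpi$, the same bound holds with $Eg(G)$ in place of $Eg(U')$.

Let $P_*$ be the law of $\zeta+\varepsilon U$. As $\nu$ has mass one, (3.8) and the rescaled form of (3.10) give

$$\Big|\int g\,d\nu-\int g(v)\varpi_\varepsilon(v-\zeta)\,dv\Big|\le C\varepsilon(\sigma/\varepsilon)^{2d+6}\|\nabla g\|_{\varpi_\varepsilon(\cdot-\zeta)}.$$

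By Hölder's inequality, the right side has mean at most $C\varepsilon\|\nabla g\|_{P_*}$. Next integrate $g-Eg(G)$ against (3.9), treating the divergence by parts and $r$ by the two Poincaré inequalities. Together these estimates give

$$\Big|\int g\,d(P_*-\gamma)\Big|\le C\varepsilon\|\nabla g\|_{P_*}+C\varepsilon\|\nabla g\|_\gamma+C\varepsilon^5\|\nabla g\|_\varpi.$$

Put $P_0=(1-\varepsilon^5)\gamma+\varepsilon^5\varpi$ and $P_1=(1-\varepsilon^5)P_*+\varepsilon^5\varpi$. Since $\varepsilon^4\|\nabla g\|_\varpi=\|\nabla g\|_{\varepsilon^5\varpi}$,

$$\Big|\int g\,d(P_1-P_0)\Big|\le C\varepsilon\|\nabla g\|_{P_0+P_1}.\tag{3.11}$$

*Step 4: transport.* We follow the argument of [13]. The Hopf–Lax functions $g_t(x)=\inf_y\{g(y)+|x-y|^5/(5t^4)\}$, with $g_0=g$, are bounded and jointly Lipschitz. They satisfy $\partial_tg_t=-\frac45|\nabla g_t|^{5/4}$ almost everywhere. Kantorovich duality states that $W_5^5(P_0,P_1)/5$ is the supremum over $g$ of $\int g_1dP_1-\int g\,dP_0$ (see [21]).

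Let $\lambda(t)=16t^5$ on $[0,1/2]$ and $\lambda(1-t)=1-\lambda(t)$. With $\lambda_*=\min(\lambda,1-\lambda)$, we have $\lambda'\le C\lambda_*^{4/5}$. Put $x_t=\|\nabla g_t\|_{P_0+P_1}$. Both measures are absolutely continuous, so (3.11) gives, for almost every $t$,

$$\frac d{dt}\int g_t\,d\{\lambda P_1+(1-\lambda)P_0\}\le C\varepsilon\lambda_*^{4/5}x_t-\tfrac45\lambda_*x_t^{5/4}\le C\varepsilon^5.$$

Hence $W_5(P_0,P_1)\le C\varepsilon$. Also $W_5(P_0,\gamma)\le C\varepsilon$, and

$$W_5(P_1,P_*)\le\varepsilon W_5(\varpi,P_*)\le\varepsilon\{C+W_5(\gamma,P_*)\}.$$

The triangle inequality now gives $W_5(P_*,\gamma)\le C\varepsilon$. Removing $\varepsilon U$ costs a further $C\varepsilon$. $\square$

## 4. Asymptotic distribution of the intrinsic sample mean

### 4.1. Stability of the population minimizer

Let $\psi(w)=\max_{v\in\mathbb B}\{w\cdot v-\Phi(v)\}$. This function is convex, and every maximizer belongs to $\partial\psi(w)$. Thus $T_n=\nabla\psi$ almost everywhere. Put

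$$\Delta(w)=\max\{|v-w|:v\in\partial\psi(w)\},$$

so that $D_n^2=E\Delta(G)^2$. If $T_n(w)$ is interior to $\mathbb B$, then

$$\partial b(T_n(w))=\{w-T_n(w)\}.\tag{4.1}$$

**Lemma 4.1.** *Let $p\in\partial b(v)$ and $0<r\le|p|$, and suppose $B(v,r)$ is interior to $\mathbb B$. Then $\Delta\ge cr$ on some ball of radius $cr$ inside $B(v,r)$.*

*Proof.* Lemma 2.1(b), with $t=r/(12L)$, gives a ball of radius $t/2$ on which the supergradients of $b$ have norm at least $r/6$. Let $w$ lie in the concentric ball of radius $t/4$. If $\Delta(w)<t/4$, then $T_n(w)$ lies in the first ball, which contradicts (4.1). $\square$

Put $a_0=\varepsilon^{1/(5q)}$ and define

$$a(u)=\max\Big\{\ell(u)\wedge a_0,\ \sup_w\big[(\Delta(w)\wedge a_0)-|w-u|\big]\Big\},$$

$$m(u)=a(u)+\sup_{|w-u|\le a_0/2}\big[\Delta(w)-|w-u|\big].$$

The function $a$ is 1-Lipschitz, $\varepsilon\le a\le a_0$, and $a\le m$. Furthermore,

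$$\Delta(w)\le m(u)+|w-u|\ \text{ for }|w-u|\le a_0/2,\qquad m\wedge a_0\le2a.\tag{4.2}$$

For the last inequality, suppose $a(u)<a_0/2$ and $|w-u|\le a_0/2$. Then $\Delta(w)\wedge a_0\le a(u)+|w-u|<a_0$. So $\Delta(w)-|w-u|\le a(u)$, and $m(u)\le2a(u)$.

**Lemma 4.2.** *For all sufficiently small $\lambda>0$, with $C$ independent of $\lambda$,*

$$\int_{|u|\le2R}m^2\,d\gamma\le C(D_n+\varepsilon)^2,\qquad\int_{|u|\le R}\operatorname{osc}(\psi;u,32\lambda a(u))^2\,d\gamma\le C\lambda(D_n+\varepsilon)^2.$$

*Proof.* Let $\mathcal M(u)$ be the supremum of the averages of $\Delta$ over $B(u,t)$, $0<t\le2/R$. Within $B(0,5R)$, the density $\gamma$ varies by a bounded factor over distances $O(1/R)$. The Hardy–Littlewood inequality, applied on each cube of a grid of side $1/R$, therefore gives

$$\int_{|u|\le2R}\mathcal M^2\,d\gamma\le CD_n^2.$$

Suppose $w$ gives a positive term in either supremum defining $a(u)$ or $m(u)$. Then $|w-u|\le r:=\Delta(w)\wedge a_0$. Apply Lemma 2.1(b), with $t=r/12$, to the 1-semiconcave function $|\cdot|^2/2-\psi$. It shows that $\Delta\ge\Delta(w)/6$ on a ball of radius $r/24$ inside $B(u,2r)$. Thus $\Delta(w)\le C\mathcal M(u)$, and

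$$m\le3\varepsilon+(\ell_0\wedge a_0)+C\mathcal M.$$

Let $|u|\le2R$ and $\ell_0(u)>0$. Let $(v,p)$ attain $\ell_0(u)$, and put $r=|p|/K_1$. Then $\ell_0(u)\le r$ and $|u-v|\le r\le K|v|/K_1$, so $|v|\le4R$. If $r\le1/R$, Lemma 4.1 gives $r\le C\mathcal M(u)$. Otherwise the same lemma, with radius $1/R$, gives $D_n^2\ge cR^{-d-2}\gamma(v)$. By (2.3),

$$\gamma(u)\le C(R^{d+2}D_n^2)^{1-1/(10q)}.$$

Points of this second kind contribute to $\int(\ell_0\wedge a_0)^2d\gamma$ at most

$$Ca_0^2R^{2d+2}D_n^{2-1/(5q)}\le Ca_0R^{2d+2}(D_n+\varepsilon)^2\le C(D_n+\varepsilon)^2.$$

This proves the first inequality.

For the second, fix $u$ and put $t=40\lambda a(u)$ and $s=2\sqrt d\,t$. For small $\lambda$, $s\le a(u)/4$. By (4.2), $\operatorname{osc}(\psi;u,a(u)/2)\le4m(u)$.

For a convex function of one variable, the integral over an interval of its second difference with step $s$ is at most $s^2$ times the increase of its derivative over the $s$-neighbourhood of that interval. Apply this on lines parallel to the axes, and use Lemma 2.1(a) for $-\psi$. The average of $\operatorname{osc}(\psi;v,t)$ over $v\in B(u,a(u)/4)$ is then at most $Ct\,m(u)/a(u)\le C\lambda m(u)$. On this ball $32\lambda a(v)\le t$ and $\operatorname{osc}(\psi;v,t)\le4m(u)$. Hence

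$$a(u)^{-d}\int_{B(u,a(u)/4)}\operatorname{osc}(\psi;v,32\lambda a(v))^2\,dv\le C\lambda m(u)^2.$$

Integrate against $\gamma(u)$ over $|u|\le2R$. If $|v|\le R$ and $|u-v|\le a(v)/5$, then $v\in B(u,a(u)/4)$, $a(u)\le2a(v)$ and $\gamma(u)\ge c\gamma(v)$. Fubini's theorem finishes the proof. $\square$

### 4.2. The error of the normal approximation

**Theorem 4.3.** *Assume* (A1)–(A4), *and let $\Lambda$ be symmetric positive definite. For every $\kappa>0$ there is a constant $C_\kappa$ such that, for all $n$,*

$$|\mathcal E_n-D_n|\le W_2\big(\sqrt n\,\mu_n,\,T_n(G)\big)\le\kappa D_n+C_\kappa n^{-1/2}.\tag{4.3}$$

*In particular, $\mathcal E_n+n^{-1/2}\asymp D_n+n^{-1/2}$. Moreover $\mathcal E_n/D_n\to1$ along every sequence on which either $\sqrt n\,\mathcal E_n$ or $\sqrt n\,D_n$ tends to infinity.*

*Proof.* A coupling carried by the graph of the gradient of a convex function is optimal for quadratic cost ([21], Theorem 2.12). Hence $W_2(T_n(G),G)=D_n$, and the first inequality is the triangle inequality. It suffices to prove the second for large $n$.

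Fix a small $\lambda\le1/44$, and take $\sigma$ from Proposition 3.2 with $\lambda^2$ in place of $\kappa$. By Proposition 3.4, we can realize $G$ on an enlarged probability space so that

$$\tau=\sigma+|\zeta-G|\quad\text{satisfies}\quad E\tau^5\le C_\lambda\varepsilon^5.$$

Let $\Omega_n$ be the event on which the conclusions of Lemma 3.3 hold, $|G|\le R$ and $\tau\le\lambda a_0$. Since $a_0\ge\varepsilon^{1/10}$, we have $P(\Omega_n^c)\le C_\lambda\varepsilon^4$. Put $x=|\hat u-T_n(G)|$. Always $x\le C/\varepsilon$, so

$$E[x^2;\Omega_n^c]\le C_\lambda\varepsilon^2.\tag{4.4}$$

*Step 1: the remainder on $\Omega_n$.* Let $v$ be either $\hat u$ or $T_n(w)$ with $|w|\le2R$. Comparison with the point $0$ gives $\Phi(v)\le CR(1+|v|)$; for $\hat u$ this uses (3.7). By (A2) and (A4), $\Phi(v)\ge c\varepsilon^{q-2}|v|^q$ on $\mathbb B$. Thus either $|v|\le1$ or $(\varepsilon|v|)^{q-1}\le CR\varepsilon$. In both cases $\varepsilon(1+|v|)\le\varepsilon^{1/q}$ for large $n$, and (3.7) gives

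$$|\Xi(v)|\le CR^3a_0^{5/2}(1+|v|).$$

We claim that

$$|\Xi(v)|\le\lambda^2z\,(z\wedge a_0),\qquad\text{where }z=|v-\zeta|+(\ell(\zeta)\wedge a_0)+\sigma.\tag{4.5}$$

If $z<a_0$, then $\ell(\zeta)<a_0$ and this follows from (3.4). If $z\ge a_0$, then $1+|v|\le3Rz/a_0$, and the preceding bound gives (4.5) for large $n$.

*Step 2: comparison of minimizers on $\Omega_n$.* Suppose $x>0$. Write $a=a(G)$ and $m=m(G)$, and put

$$y=x+m+\tau/\lambda,\qquad t=\lambda(y\wedge a_0),\qquad e=\{\hat u-T_n(G)\}/x.$$

Let $w=\zeta+te$ and $v=T_n(w)$. Since $\tau\le t$, we have $|w-G|\le2t\le a_0/2$. Add the inequalities $Z(\hat u)\le Z(v)$ and $\Phi(v)-w\cdot v\le\Phi(\hat u)-w\cdot\hat u$. The result is

$$t\,e\cdot(\hat u-v)\le\Xi(v)-\Xi(\hat u).$$

By (4.2), $|\hat u-\zeta|\le y$ and $|v-\zeta|\le m+3t\le2y$. Also $(\ell(\zeta)\wedge a_0)+\sigma\le a+\tau\le y$. So $z\le3y$ at both points, and (4.5) bounds the right side by $18\lambda yt$. Consequently

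$$x\le|v-T_n(G)|+18\lambda y.\tag{4.6}$$

Again by (4.2), $|v-T_n(G)|\le2m+4t$. Hence $x\le2m+22\lambda y$, and so $y\le6m+2\tau/\lambda$.

If $\tau\ge\lambda m$, this gives $x\le8\tau/\lambda$. Otherwise $y\le8m$, so $t\le16\lambda a$ and $|w-G|\le32\lambda a$. Using (4.6) in the latter case, we obtain in both cases

$$x\le\operatorname{osc}(\psi;G,32\lambda a(G))+144\lambda m(G)+8\tau/\lambda.$$

*Step 3: conclusion.* Lemma 4.2 and (4.4) now give

$$Ex^2\le C\lambda(D_n+\varepsilon)^2+C_\lambda\varepsilon^2,$$

with $C$ independent of $\lambda$. Choosing $C\lambda\le\kappa^2$ proves (4.3). The remaining assertions follow by taking $\kappa=1/2$, and then $\kappa$ arbitrarily small. $\square$

**Remark 4.1.** The term $n^{-1/2}$ in (4.3) cannot be reduced. For a two-point law on $M=\mathbb R$, with the linear chart and $\Lambda=2$, the displacement $D_n$ is exponentially small. But $\sqrt n\,\mu_n$ lies on a lattice of span proportional to $n^{-1/2}$, so $\mathcal E_n\ge cn^{-1/2}$.

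**Remark 4.2.** The theorem also applies to smeary means. By (2.2) and (4.1), $|w|\le(K+1)|T_n(w)|$ whenever $T_n(w)$ is interior. So $E|T_n(G)|^2$ is bounded below, and $D_n^2\le CE|T_n(G)|^2$. Under (A1)–(A4), (4.3) therefore gives $nE|\mu_n|^2\sim E|T_n(G)|^2$, whether or not a limit law exists.

### 4.3. Necessary and sufficient conditions for a rate

The function $f$ is Lipschitz, so its gradient exists almost everywhere. For small $r>0$, put

$$\delta(r)=\Big(r^{-d-2}\int_{|\theta|\le r}|\nabla f(\theta)-\Lambda\theta|^2\,d\theta\Big)^{1/2}.$$

**Definition 4.1.** A *modulus* is a nondecreasing function $\omega:(0,\infty)\to(0,\infty)$ such that $\omega(0+)=0$ and $\omega(r)/r$ is nonincreasing.

**Theorem 4.4.** *Assume* (A1)–(A3). *For every symmetric positive definite $\Lambda$ and every modulus $\omega$, the following are equivalent:*

(a) $W_2\big(\sqrt n\,\mu_n,\,N(0,\Lambda^{-1}\Sigma\Lambda^{-1})\big)=O(\omega(n^{-1/2}))$ *as $n\to\infty$;*

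(b) $\delta(r)=O(\omega(r))$ *as $r\to0$.*

*Proof.* We have $\omega(tr)\le t\omega(r)$ for $t\ge1$, and $\varepsilon\le C\omega(\varepsilon)$. In particular, (b) is unaffected by the reduction to $\Lambda=I$. When $\varepsilon t\le\rho$,

$$\int_{B(0,t)}|\nabla b|^2=t^{d+2}\delta(\varepsilon t)^2.\tag{4.7}$$

*Assume* (b). On $B(0,2)$ the functions $b$ are uniformly Lipschitz and vanish at $0$, and their gradients tend to $0$ in $L^2$. By the Arzelà–Ascoli theorem they tend to $0$ uniformly. Thus $f(\theta)=|\theta|^2/2+o(|\theta|^2)$, and (A4) holds with $q=2$. Since $\Phi(T_n(w))\le w\cdot T_n(w)$, it follows that $|T_n(w)|\le C|w|$.

Let $1\le t\le R$. For almost every $w\in B(0,t)$, (4.1) provides a supergradient of $b$ of norm $\Delta(w)$ at distance $\Delta(w)$ from $w$. By Lemma 2.1(b), $|\nabla b|\ge\Delta(w)/6$ on a ball of radius $c\Delta(w)$ inside $B(w,2\Delta(w))\subset B(0,Ct)$. So $\Delta(w)$ is at most a constant times the maximal function of $|\nabla b|1_{B(0,Ct)}$ at $w$. The Hardy–Littlewood inequality and (4.7) give

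$$\int_{B(0,t)}\Delta^2\le Ct^{d+4}\omega(\varepsilon)^2.$$

Sum over dyadic shells with Gaussian weights, and use $\Delta(w)\le C|w|$ for $|w|>R$. This gives $D_n\le C\omega(\varepsilon)$, and Theorem 4.3 gives (a).

*Assume* (a). Then the sequence $\hat u$ is tight. We first show that (A4) holds with $q=2$. Otherwise there are $\theta_j\to0$ with $f(\theta_j)/|\theta_j|^2\to0$ and $\theta_j/|\theta_j|\to e$. Fix $A,B>0$. Along $n=\lceil A^2/|\theta_j|^2\rceil$, the points $v_j=\sqrt n\,\theta_j$ satisfy $v_j\to Ae$ and $\Phi(v_j)\to0$. On the event of Lemma 3.3, the inequality $|\hat u|\le B$ implies

$$-B|S_n|-o(1)\le Z(\hat u)\le Z(v_j)=S_n\cdot v_j+o(1).$$

Since $S_n$ converges in law to $G$,

$$\limsup_nP(|\hat u|>B)\ge P(Ae\cdot G<-B|G|).$$

By (A3), the right side tends to $1/2$ as $A\to\infty$, for every $B$. This contradicts tightness.

Theorem 4.3 now applies and gives $D_n\le C\omega(\varepsilon)$. For almost every $u\in B(0,1)$, apply Lemma 4.1 with $r=|\nabla b(u)|\le K$. It bounds $|\nabla b(u)|$ by a constant times the maximal function of $\Delta1_{B(0,1+K)}$ at $u$. Hence

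$$\delta(\varepsilon)^2\le C\int_{B(0,1+K)}\Delta^2\le CD_n^2\le C\omega(\varepsilon)^2.$$

For general small $r$, choose $n$ with $r\le\varepsilon\le2r$. Then $\delta(r)\le C\delta(\varepsilon)\le C\omega(r)$. $\square$

**Remark 4.3.** Suppose the support of $Q$ misses the cut locus of $\mu_I$, which is the differentiable situation of Theorem 4.2 in [2]. Then $f$ is smooth near $0$. If its Hessian $\Lambda$ is nonsingular, then $\delta(r)=O(r)$. So (1.1) holds with $W_2$ error $O(n^{-1/2})$, whatever the radius of the support.

## 5. Examples

We assume (A1)–(A3) in both examples.

**Example 1** (The circle). Let $\mu_I=0$ in the angular chart. Suppose $Q$ has a continuous density $p$ with

$$p(\pi+t)=p_0+p_1|t|^\alpha+o(|t|^\alpha),\qquad0<\alpha<1,\quad p_0<\frac1{2\pi},\quad p_1\ne0.$$

The derivative of the squared distance jumps by $-4\pi$ at the antipode, so $f''(\theta)=2-4\pi p(\pi+\theta)$ (cf. [8]). With $\Lambda=2-4\pi p_0$, the equation $f'(\varepsilon T_n(w))=\varepsilon w$ gives

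$$n^{\alpha/2}\Big\{T_n(w)-\frac w\Lambda\Big\}\longrightarrow\frac{4\pi p_1}{(1+\alpha)\Lambda}\operatorname{sgn}(w)\Big|\frac w\Lambda\Big|^{1+\alpha}.$$

The left side is bounded by $C|w|^{1+\alpha}$, so dominated convergence gives the asymptotics of $D_n$. Let $\xi\sim N(0,\Sigma/\Lambda^2)$. With $W_2$ computed for the ordinary distance on the line, Theorem 4.3 yields

$$n^{\alpha/2}\,W_2(\sqrt n\,\mu_n,\xi)\longrightarrow\frac{4\pi|p_1|}{(1+\alpha)\Lambda}\big(E|\xi|^{2+2\alpha}\big)^{1/2}.$$

**Example 2** (Planar shapes). On the shape space $\Sigma_2^k=\mathbb CP^{k-2}$, the distance between shapes with preshapes $z$ and $x$ is $\arccos|z^*x|$. Let $z(\theta)$ be a smooth choice of preshape for $\phi^{-1}\theta$. Put $s(x)=|z(0)^*x|$, which is the sine of the distance from $[x]$ to the cut locus of $\mu_I$. Suppose that

$$Q(s\le t)=O(t^{1+\alpha})\quad\text{for some }\alpha>0.$$

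No density is needed for this. A bounded density gives $\alpha=1$, since $s^2$ has the Beta$(1,k-2)$ law under normalized volume.

The function $\arccos^2$ is smooth on $[0,1]$. So the derivatives of $h(x,\cdot)$ of order $j=1,2,3$ are bounded by $C|z(\theta)^*x|^{1-j}$. In particular $\Lambda=E\nabla^2h(X_1,0)$ is finite. Taylor's formula when $s\ge C|\theta|$, and the bounds for $j=1,2$ otherwise, give

$$|\nabla h(x,\theta)-\nabla h(x,0)-\nabla^2h(x,0)\theta|\le C\min\{|\theta|^2/s^2,\ |\theta|/s\}.$$

Taking expectations shows that $\delta(r)$ is $O(r^\alpha)$, $O(r\log(1/r))$ or $O(r)$, according as $\alpha<1$, $\alpha=1$ or $\alpha>1$. If $\Lambda$ is nonsingular, it is positive definite because $f\ge0$. Theorem 4.4 then gives

$$\mathcal E_n=\begin{cases}O(n^{-\alpha/2}),&\alpha<1,\\O(n^{-1/2}\log n),&\alpha=1,\\O(n^{-1/2}),&\alpha>1.\end{cases}$$

The support may be the whole shape space.
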